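\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}

\title{Optimal error exponents\\ for the local effective dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local effective dimension $d_\tau$ of a noisy signal is the truncation level that minimizes the approximation error plus $\tau$ times the stochastic error. Belitser (2024) showed that, for $\tau_1<\tau_2$, a penalized estimator overshoots $d_{\tau_1}$ or undershoots $d_{\tau_2}$ by $n$ with probability exponentially small in $n$, uniformly over $\ell_2$. We determine which exponents are possible. For a given pair $(\tau_1,\tau_2)$ the penalized estimator is never optimal. The optimal trade-off is attained, non-asymptotically and with leading constant one, by \emph{averaging it over the penalty constant}. If all $\tau$ are considered at once, such averages match any estimator that controls both errors exponentially, except possibly at two values of $\tau$. We then characterize the attainable exponents for general noise laws and additive losses. For Gaussian noise, $\ell_p$-loss and $\tau_2-\tau_1=\Delta\to0$, the best common exponent is zero if $p>2$, of order $\Delta^2$ if $p=2$, and $\exp\{-(1+o(1))(2B_p/\Delta)^{2/p}\}$ if $p<2$, where $B_p$ is Bernstein's constant.
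\end{abstract}

\section{Introduction}

Consider the Gaussian sequence model
\begin{equation}\label{model}
X_i=\theta_i+\varepsilon\xi_i,\qquad \xi_i\overset{\rm ind}{\sim}\mathrm N(0,1),\quad i\in\N=\{1,2,\ldots\},
\end{equation}
with unknown signal $\theta\in\ell_2$ and known $\varepsilon>0$. For $\tau>0$, Belitser \cite{Bel} defines the \emph{local effective dimension} $d_\tau=d_\tau(\theta)$ as the minimizer over $d\in\N$ of
\[
r_\tau(d,\theta)=\sum\nolimits_{i>d}\theta_i^2+\tau d\varepsilon^2 .
\]
In case of ties we take the smallest minimizer. Thus $d_1$ is the best number of observations to keep when estimating $\theta$, and $d_\tau$ is non-increasing in $\tau$.

No estimator stays within a bounded distance of $d_\tau$ with high probability uniformly over $\ell_2$ \cite[Theorem 3]{Bel}. One can, however, stay close to an \emph{indifference zone} $[d_{\tau_2},d_{\tau_1}]$ with $\tau_1<\tau_2$. Let $\hat d_A$ be the penalized estimator with penalty constant $A\in(1+\tau_1,1+\tau_2)$. Theorems 1 and 2 of \cite{Bel} provide constants $f_o=f_o(A,\tau_1)>0$ and $g_o=g_o(A,\tau_2)>0$ such that, for all $\theta\in\ell_2$ and $n\in\N$,
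\begin{equation}\label{old}
\Pp_\theta(\hat d_A\ge d_{\tau_1}+n)\le f_o^{-1}e^{-f_on},\qquad
\Pp_\theta(\hat d_A\le d_{\tau_2}-n)\le g_o^{-1}e^{-g_on}.
\end{equation}
The same bounds hold for a draw from the empirical Bayes posterior of \cite{Bel}, whose mode is $\hat d_A$.

We ask how fast these two probabilities can decay for an arbitrary estimator, and how much the answer depends on the noise being Gaussian and the loss quadratic. An \emph{estimator} $\tilde d$ is a real-valued, possibly randomized, function of the data. As in \eqref{old}, one estimator must serve all margins $n$. Its \emph{overshoot} and \emph{undershoot exponents} are
\begin{equation}\label{exps}
\begin{split}
\alpha(\tilde d,\tau)&=\liminf_{n\to\infty}-\tfrac1n\log\sup_{\theta}\Pp_\theta(\tilde d\ge d_\tau(\theta)+n),\\
\beta(\tilde d,\tau)&=\liminf_{n\to\infty}-\tfrac1n\log\sup_{\theta}\Pp_\theta(\tilde d\le d_\tau(\theta)-n).
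\end{split}
\end{equation}
We call $(\alpha,\beta)\in(0,\infty)^2$ \emph{attainable} for $(\tau_1,\tau_2)$ if some estimator has $\alpha(\tilde d,\tau_1)\ge\alpha$ and $\beta(\tilde d,\tau_2)\ge\beta$.

Besides \cite{Bel}, the closest work on this parameter is that of Rohde and D\"umbgen \cite{RD}. They construct confidence sets for the risk-optimal model and bound the risks of the models in these sets. The estimators $\hat d_A$ belong to the family studied in \cite{BM}. Optimal error exponents are known in several order estimation problems \cite{FLN,Cha}, where there is a true finite order and the exponent refers to the sample size. For a change point between two known laws, with a tolerance fixed in advance, the optimal large deviation rate is twice the Chernoff information; see \cite{PS} and the work of Korostelev discussed there. So the idea that it can pay to report a point between two competing candidates is not new. In our problem there are no two known laws: the signal is an arbitrary sequence, and $d_\tau$ constrains only its cumulative energy. To our knowledge, no converse to \eqref{old} was available for $\tau_1<\tau_2$.

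We first find all attainable pairs in the model \eqref{model}. The optimal ones are strictly larger than $(f_o,g_o)$ in both coordinates, and they hold without the prefactors in \eqref{old}. Next we describe the possible exponents as functions of $\tau$, and show that averages of $\hat d_A$ over $A$ form an essentially complete class. We also obtain the exact exponent of two-sided inference under the tail and head conditions of \cite{Bel}. For general noise and loss we prove that a pair is attainable if and only if a function of a single observation satisfies two moment inequalities. Applied to $\ell_p$-losses, this shows that the quadratic loss is exceptional.

Three of our tools come from other problems. The lower bounds use the change of measure familiar from sphere-packing bounds \cite{CK}. The saddle point argument is related to the construction of tests in \cite{GJN}. The use of best approximation and its dual for non-smooth functionals is due to \cite{LNS,CL}, and Bernstein's constant appears in \cite{CL} in the minimax risk of estimating the average absolute value of bounded normal means.

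Section \ref{sec_constr} defines the estimators. Section \ref{sec_main} gives the results for the model \eqref{model}, and Section \ref{sec_gen} treats other noise laws and losses. All proofs are in Section \ref{sec_proofs}.

\section{Construction of the estimators}\label{sec_constr}

Write $S_k=\varepsilon^{-2}\sum_{i\le k}X_i^2$. Since $S_k/k\to1$ almost surely, for each $a>1$ we can define
\[
M(a)=\max_{k\in\N}(S_k-ak),\qquad \hat d_a=\min\{k\in\N:\ S_k-ak=M(a)\}.
\]
The function $M$ is convex, $\hat d_a$ is non-increasing in $a$, and $M'(a)=-\hat d_a$ for almost every $a$. The posterior of \cite{Bel} with penalty constant $a$ is $\Pp_a(D=k|X)=e^{(S_k-ak)/2}/Z(a)$, where $Z(a)$ is the normalizing sum. We denote its mean by $\E_a(D|X)$.

The cumulant generating function of $(\sqrt t+\xi_1)^2$ is
\[
\Lambda_t(h)=\tfrac{th}{1-2h}-\tfrac12\log(1-2h),\qquad h<\tfrac12,
\]
and its Legendre transform is, for $x>0$,
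\begin{equation}\label{rate}
I_t(x)=\sup_{h<1/2}\{hx-\Lambda_t(h)\}
=\frac{x+t-\sqrt{1+4tx}}2+\frac12\log\frac{1+\sqrt{1+4tx}}{2x}.
\end{equation}
The function $I_t$ is smooth and strictly convex, and vanishes only at $1+t$. The supremum is attained at $h=I_t'(x)$. Put
\[
I_t^+(x)=I_t(x)1\{x\ge1+t\},\qquad I_t^-(x)=I_t(x)1\{x\le 1+t\}.
\]
In this notation the constants in \eqref{old} satisfy $f_o=I_{\tau_1}(A)$ and $g_o\le I_{\tau_2}(A)$.

Let $\Phi$ be the set of distribution functions of probability measures with compact support in $(1,\infty)$. For $\phi\in\Phi$, let $a_\phi\le b_\phi$ be the endpoints of the support, and define the \emph{averaged estimator}
\[
\hat d_\phi=\int\hat d_a\,d\phi(a).
\]

For a given pair $(\tau_1,\tau_2)$, uniform averaging will suffice. For $1+\tau_1<A<1+\tau_2$, put $h_1=I_{\tau_1}'(A)>0$, $h_2=-I'_{\tau_2}(A)>0$, and
\begin{equation}\label{A12}
A_1=A-\frac{I_{\tau_1}(A)}{h_1}=\frac{\Lambda_{\tau_1}(h_1)}{h_1},\qquad
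A_2=A+\frac{I_{\tau_2}(A)}{h_2}=-\frac{\Lambda_{\tau_2}(-h_2)}{h_2}.
\end{equation}
These are the zeros of the tangents to $I_{\tau_1}$ and $I_{\tau_2}$ at $A$, so $1+\tau_1<A_1<A<A_2<1+\tau_2$. The \emph{chord estimator} and its Bayesian version are
\begin{align}
\bar d_A&=\frac1{A_2-A_1}\int_{A_1}^{A_2}\hat d_a\,da=\frac{M(A_1)-M(A_2)}{A_2-A_1},\label{chord}\\
\bar d^{\,B}_A&=\frac1{A_2-A_1}\int_{A_1}^{A_2}\E_a(D|X)\,da=\frac{2}{A_2-A_1}\log\frac{Z(A_1)}{Z(A_2)}.\label{chordB}
\end{align}
Finally, set $\alpha_A=h_1(A_2-A_1)$ and $\beta_A=h_2(A_2-A_1)$, that is,
\begin{equation}\label{abA}
\alpha_A=I_{\tau_1}(A)+\tfrac{h_1}{h_2}I_{\tau_2}(A),\qquad
\beta_A=I_{\tau_2}(A)+\tfrac{h_2}{h_1}I_{\tau_1}(A).
\end{equation}

\begin{remark}
Rounding an estimator does not change its exponents. Since $\hat d_{A_2}\le\lfloor\bar d_A\rfloor\le\hat d_{A_1}$, the squared error of truncating $X$ at $\lfloor\bar d_A\rfloor$ is at most the sum of the squared errors of truncating at $\hat d_{A_1}$ and at $\hat d_{A_2}$. Oracle inequalities for estimating $\theta$ therefore carry over, with larger constants.
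\end{remark}

\section{Optimal one- and two-sided inference}\label{sec_main}

\begin{theorem}[\bf upper bound]\label{th_up}
Let $\tau_1>0$ and $1+\tau_1<A<1+\tau_2$. For all $\theta\in\ell_2$ and all real $n\ge0$,
\begin{equation}\label{new}
\Pp_\theta(\bar d_A\ge d_{\tau_1}+n)\le e^{-\alpha_An},\qquad
\Pp_\theta(\bar d_A\le d_{\tau_2}-n)\le e^{-\beta_An}.
\end{equation}
Here $d_{\tau_j}$ may be any minimizer of $r_{\tau_j}(\cdot,\theta)$. Moreover, $\alpha(\bar d^{\,B}_A,\tau_1)\ge\alpha_A$ and $\beta(\bar d^{\,B}_A,\tau_2)\ge\beta_A$.
\end{theorem}

\begin{theorem}[\bf lower bound]\label{th_low}
Let $\tau_1,\tau_2>0$. If $(\alpha,\beta)$ is attainable for $(\tau_1,\tau_2)$, then
\begin{equation}\label{region}
\frac{I^+_{\tau_1}(x)}{\alpha}+\frac{I^-_{\tau_2}(x)}{\beta}\ge1\qquad\text{for all }x>1.
\end{equation}
\end{theorem}

For $\tau_1\ge\tau_2$, inequality \eqref{region} fails at $x=1+\tau_1$, so no pair is attainable. For $\tau_1<\tau_2$ the two theorems match.

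\begin{corollary}\label{cor_region}
Let $0<\tau_1<\tau_2$. A pair $(\alpha,\beta)\in(0,\infty)^2$ is attainable if and only if \eqref{region} holds, and this is so if and only if $\alpha\le\alpha_A$ and $\beta\le\beta_A$ for some $A\in(1+\tau_1,1+\tau_2)$.
\end{corollary}

By \eqref{A12}, $I_{\tau_1}(A)/\alpha_A+I_{\tau_2}(A)/\beta_A=1$. Hence neither coordinate of $(\alpha_A,\beta_A)$ can be increased without decreasing the other, and $\alpha_A\beta_A\ge4f_og_o$. The largest common value of the two exponents is
\begin{equation}\label{gamma}
\gamma(\tau_1,\tau_2)=\min_{x>0}\{I_{\tau_1}(x)+I_{\tau_2}(x)\}.
\end{equation}
It is attained by $\bar d_A$ with $A$ the minimizer in \eqref{gamma}, for which $h_1=h_2$.

\begin{remark}
For $\tau_1=1/2$ and $\tau_2=2$ we have $\gamma\approx0.085$. The two bounds in \eqref{new} then sum to less than $0.05$ at $n=44$. The bounds \eqref{old}, with the best $A$, require $n\approx160$.
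\end{remark}

The choice of $(\tau_1,\tau_2)$ is somewhat arbitrary, so it is natural to judge an estimator by the whole functions $\alpha(\tilde d,\cdot)$ and $\beta(\tilde d,\cdot)$. For $\phi\in\Phi$ define
\[
\alpha_\phi(\tau)=\inf_{x>1:\,\phi(x)>0}\frac{I^+_\tau(x)}{\phi(x)},\qquad
\beta_\phi(\tau)=\inf_{x>1:\,\phi(x)<1}\frac{I^-_\tau(x)}{1-\phi(x)}.
\]

\begin{theorem}[\bf complete class]\label{th_cc}
{\rm(i)} For each $\phi\in\Phi$, we have $\alpha(\hat d_\phi,\tau)\ge\alpha_\phi(\tau)$ for all $\tau\ne a_\phi-1$, and $\beta(\hat d_\phi,\tau)\ge\beta_\phi(\tau)$ for all $\tau\ne b_\phi-1$.

{\rm(ii)} Let $\tilde d$ be any estimator for which neither $\alpha(\tilde d,\cdot)$ nor $\beta(\tilde d,\cdot)$ vanishes identically. Then there is $\phi\in\Phi$ such that $\alpha(\tilde d,\tau)\le\alpha_\phi(\tau)$ and $\beta(\tilde d,\tau)\le\beta_\phi(\tau)$ for all $\tau>0$.
\end{theorem}

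Informally, when a long stretch of normalized observations has mean square $x$, a penalized estimator keeps all of it or none, while $\hat d_\phi$ keeps the fraction $\phi(x)$. The next corollary shows the exact place of the penalized estimator.

\begin{corollary}\label{cor_pen}
Let $A>1$. Suppose that $\alpha(\tilde d,\tau)>0$ for all $\tau<A-1$ and $\beta(\tilde d,\tau)>0$ for all $\tau>A-1$. Then each of these exponents is at most $I_\tau(A)$. Equality holds throughout for $\tilde d=\hat d_A$.
\end{corollary}

Thus $\hat d_A$ is optimal among estimators that have to work for every zone around $A-1$, however thin. For $A=2$ this is an optimality property of unbiased risk estimation. On the other hand, the corollary applies both to $\hat d_A$ and to a posterior draw. By \eqref{abA}, both are therefore strictly suboptimal for every fixed zone, and no sharper analysis of them can give \eqref{new}.

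We turn to two-sided inference. For $N_0\in\N$ and $0<t_0<\tau<H_0$, the tail and head classes of \cite{Bel} are
\begin{align*}
\mathcal T&=\Big\{\theta\in\ell_2:\ \sum\nolimits_{i=d_\tau+1}^{d_\tau+k}\theta_i^2\le t_0\varepsilon^2k\ \text{ for all }k\ge N_0\Big\},\\
\mathcal H&=\Big\{\theta\in\ell_2:\ \sum\nolimits_{i=d_\tau-k+1}^{d_\tau}\theta_i^2\ge H_0\varepsilon^2k\ \text{ for all }N_0\le k\le d_\tau\Big\}.
\end{align*}

\begin{theorem}[\bf two-sided inference]\label{th_two}
Let $(\Theta_0,\tau_1,\tau_2)$ be $(\mathcal T,t_0,\tau)$ or $(\mathcal H,\tau,H_0)$. Let $\gamma=\gamma(\tau_1,\tau_2)$, and let $A$ be the minimizer in \eqref{gamma}. Then, for all $n\in\N$,
\[
\sup_{\theta\in\Theta_0}\Pp_\theta(|\bar d_A-d_\tau|\ge n)\le2e^{-\gamma(n-N_0+1)}.
\]
Every estimator $\tilde d$ satisfies $\liminf_n-\frac1n\log\sup_{\theta\in\Theta_0}\Pp_\theta(|\tilde d-d_\tau|\ge n)\le\gamma$.
\end{theorem}

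\section{Relation to other noise laws and losses}\label{sec_gen}

Let $(P_u)_{u\in U}$ be a Markov kernel from a measurable space $U$ to a sample space $\mathcal X$. We assume that the $P_u$ are mutually absolutely continuous, and write $E_u$ for the expectation under $P_u$. Let $c:U\to[0,\infty)$ be measurable, with $c(u_0)=0$ for some $u_0$. The value $c(u)$ is the cost of discarding a coordinate equal to $u$. We observe independent $X_i\sim P_{\theta_i}$, where $\sum_ic(\theta_i)<\infty$. Now $d_\tau(\theta)$ is the smallest minimizer over $d\in\N$ of
\begin{equation}\label{genrisk}
\sum\nolimits_{i>d}c(\theta_i)+\tau d,
\end{equation}
and the suprema in \eqref{exps} run over all such $\theta$. This covers non-Gaussian noise and quantized observations. The model \eqref{model} corresponds to $P_u=\mathrm N(u,\varepsilon^2)$ and $c(u)=u^2/\varepsilon^2$.

For a probability measure $W$ on $U\times\mathcal X$ with $U$-marginal $\pi$, put
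\[
Wc=\pi c=\int c\,d\pi,\qquad J(W)=K(W,\pi\otimes P).
\]
Here $K$ is the Kullback--Leibler divergence and $(\pi\otimes P)(du,dx)=\pi(du)P_u(dx)$. We call $(W_1,W_2)$ a \emph{matched pair} if $W_1$ and $W_2$ have the same $\mathcal X$-marginal, $W_1c<\tau_1$, and $\tau_2<W_2c<\infty$.

\begin{theorem}[\bf general characterization]\label{th_gen}
Let $0<\tau_1<\tau_2<\sup c$ and $\alpha,\beta\in(0,\infty)$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] The pair $(\alpha,\beta)$ is attainable for $(\tau_1,\tau_2)$.
\item[\rm(b)] $J(W_1)/\alpha+J(W_2)/\beta\ge1$ for every matched pair.
\item[\rm(c)] There are a measurable $\psi:\mathcal X\to\R$ and $\lambda_1,\lambda_2\ge0$ such that, for all $u\in U$,
\begin{equation}\label{score}
\log E_ue^{\alpha\psi}\le\lambda_1(c(u)-\tau_1),\qquad
\log E_ue^{\beta(1-\psi)}\le\lambda_2(\tau_2-c(u)).
\end{equation}
\item[\rm(d)] Some estimator satisfies $\Pp_\theta(\tilde d\ge d_{\tau_1}+n)\le e^{-\alpha n}$ and $\Pp_\theta(\tilde d\le d_{\tau_2}-n)\le e^{-\beta n}$ for all $\theta$ and all $n\ge0$.
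\end{itemize}
If {\rm(c)} holds, the estimator in {\rm(d)} can be taken to be
\begin{equation}\label{dpsi}
\bar d_\psi=\sup_{k\in\N}T_k-\sup_{k\in\N}(T_k-k),\qquad T_k=\sum\nolimits_{i\le k}\psi(X_i).
\end{equation}
\end{theorem}

So any exponents that can be reached asymptotically can be reached at every margin, with constant one, by an estimator built from a single additive score.

We now return to the observations \eqref{model}, but measure the error in $\ell_p$, for $\theta\in\ell_p$ and $p>0$. The expected $p$-th power error of truncating at $d$ is $\sum_{i>d}|\theta_i|^p+d\varepsilon^p\E|\xi_1|^p$, so we take $c(u)=|u/\varepsilon|^p$. For this cost let
\[
\gamma_p(\tau_1,\tau_2)=\sup_{\tilde d}\min\{\alpha(\tilde d,\tau_1),\beta(\tilde d,\tau_2)\}.
\]
Let $\mathcal B$ be the set of real continuous functions of polynomial growth whose distributional Fourier transform is supported in $[-1,1]$. They extend to entire functions of exponential type at most one. For $0<p<2$, \emph{Bernstein's constant} is
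\[
B_p=\inf_{g\in\mathcal B}\ \sup_{u\in\R}\big||u|^p-g(u)\big|\in(0,\infty).
\]
For example, $B_1=0.2801\ldots$; see \cite{Lub}.

\begin{theorem}[\bf $\ell_p$-losses]\label{th_p}
Let $\tau>0$.
\begin{itemize}
\item[\rm(i)] If $p>2$, then $\gamma_p(\tau,\tau+\Delta)=0$ for every $\Delta>0$.
\item[\rm(ii)] If $p=2$, then $\gamma_2(\tau,\tau+\Delta)\sim\Delta^2/(8+16\tau)$ as $\Delta\to0$.
\item[\rm(iii)] If $0<p<2$, then $\gamma_p(\tau,\tau+\Delta)>0$ for every $\Delta>0$, and
\[
\log\frac1{\gamma_p(\tau,\tau+\Delta)}\sim\Big(\frac{2B_p}{\Delta}\Big)^{2/p}\qquad\text{as }\Delta\to0.
\]
\end{itemize}
\end{theorem}

The quantity $1/\gamma_p$ is the number of coordinates over which the best exponential bound decreases by a factor $e$. It is of order $\Delta^{-2}$ for the quadratic loss. For the absolute loss it is $\exp\{(4B_1^2+o(1))\Delta^{-2}\}$, where $4B_1^2\approx0.314$, whatever the value of $\tau$.

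\begin{remark}
The proof of (i) uses only a sequence of points $v$ with $c(v)\to\infty$ and $K(P_v,P_{u_0})=o(c(v))$. It therefore also shows that no pair is attainable for the quadratic loss under Laplace noise. These statements concern exponential decay only, and do not exclude slower decay.
\end{remark}

\section{Proofs}\label{sec_proofs}

By rescaling we assume $\varepsilon=1$. If $d$ minimizes \eqref{genrisk}, then
\begin{equation}\label{basic}
\sum_{i=d+1}^k(c(\theta_i)-\tau)\le0\quad(k>d),\qquad
\sum_{i=k+1}^d(c(\theta_i)-\tau)\ge0\quad(1\le k<d).
\end{equation}
The first two lemmas concern the general model of Section \ref{sec_gen}.

\begin{lemma}\label{lem_up}
If \eqref{score} holds, then $\bar d_\psi$ is almost surely finite and satisfies the bounds in {\rm(d)} of Theorem \ref{th_gen}, for any choice of the minimizers $d_{\tau_1}$ and $d_{\tau_2}$.
\end{lemma}

\begin{proof}
Let $d=d_{\tau_1}$. By \eqref{score} and \eqref{basic}, $\E_\theta e^{\alpha(T_k-T_d)}\le1$ for $k\ge d$. Hence $e^{\alpha(T_k-T_d)}$ is bounded above by the martingale $e^{\alpha(T_k-T_d)}/\E_\theta e^{\alpha(T_k-T_d)}$. The maximal inequality for non-negative martingales gives
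\[
\Pp_\theta\Big(\sup_{k\ge d}(T_k-T_d)\ge n\Big)\le e^{-\alpha n}.
\]
In particular, both suprema in \eqref{dpsi} are finite. The difference $T_k-\sup_j(T_j-j)$ is at most $d$ if $k\le d$ (take $j=k$), and at most $T_k-T_d+d$ if $k\ge d$ (take $j=d$). So $\bar d_\psi-d\le\sup_{k\ge d}(T_k-T_d)$, which proves the first bound.

Now let $d=d_{\tau_2}$. The difference $T_k-k-\sup_jT_j$ is at most $-d$ if $k\ge d$, and at most $T_k-k-T_d$ if $k\le d$. Therefore
\[
d-\bar d_\psi\le\max_{1\le k\le d}\sum_{i=k+1}^d(1-\psi(X_i)).
\]
The same martingale argument, run backwards from $d$ with the second halves of \eqref{score} and \eqref{basic}, proves the second bound.
\end{proof}

\begin{lemma}\label{lem_low}
Let $\tau_1,\tau_2\in(0,\sup c)$. If $(\alpha,\beta)$ is attainable, then $J(W_1)/\alpha+J(W_2)/\beta\ge1$ for every matched pair. If $\tau_1<\tau_2$, this remains true when the suprema in \eqref{exps} are restricted to
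\[
\Theta_*=\{\theta:\ d_{\tau_1}(\theta)=d_{\tau_2}(\theta),\ c(\theta_1)>\tau_2\}.
\]
\end{lemma}

\begin{proof}
Write $J_j=J(W_j)$, let $\pi_j$ be the $U$-marginal of $W_j$, and let $Q$ be the common $\mathcal X$-marginal. Suppose that $J_1/\alpha+J_2/\beta<1$. Choose $z\in(0,1)$ and $\delta>0$ such that
\begin{equation}\label{zdelta}
J_1+\delta<\alpha z,\qquad J_2+\delta<\beta(1-z).
\end{equation}
Fix $u_1$ with $c(u_1)>\max\{\tau_1,\tau_2\}$. For $N\in\N$ and $v\in U^N$, put $b=\lceil\sqrt N\rceil$, $L=N+2b+1$, and
\[
\theta(v)=(u_1,\underbrace{u_0,\ldots,u_0}_{b},v_1,\ldots,v_N,\underbrace{u_1,\ldots,u_1}_{b},u_0,u_0,\ldots).
\]
Let $V_1=\{v:d_{\tau_1}(\theta(v))=1\}$ and $V_2=\{v:d_{\tau_2}(\theta(v))=L\}$.

We claim that $\pi_j^N(V_j)\to1$. For $j=1$, consider the sums $\sum_{i=2}^k(c(\theta_i(v))-\tau_1)$. They are negative for $2\le k\le b+1$. For the next $N$ values of $k$ they are at most
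\[
-b\tau_1+\max_{l\le N}\sum\nolimits_{i\le l}(c(v_i)-\tau_1),
\]
and the maximum is bounded in probability because $\pi_1c<\tau_1$. For larger $k$ they are at most $\sum_{i\le N}(c(v_i)-\tau_1)+bc(u_1)$, which tends to $-\infty$ in probability. So all these sums are negative with probability tending to one. For $j=2$, the same argument applied backwards from $L$ shows that $\sum_{i=k+1}^L(c(\theta_i(v))-\tau_2)>0$ for all $1\le k<L$, with probability tending to one. The costs vanish after $L$, and the claim follows. If $\tau_1<\tau_2$, then $1\le d_{\tau_2}\le d_{\tau_1}\le L$, so $\theta(v)\in\Theta_*$ for $v\in V_1\cup V_2$.

Let $\mathbb P_j$ be the joint law of $v\sim\pi_j^N$, $X\sim\Pp_{\theta(v)}$, and the randomization of the estimator. Define $\mathbb W_j$ in the same way, except that the $N$ pairs $(v_i,X_{b+1+i})$ are drawn independently from $W_j$. The data and the randomization have the same law $Q_N$ under $\mathbb W_1$ and $\mathbb W_2$. By the law of large numbers, the event
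\[
G_j=\{v\in V_j,\ \log(d\mathbb W_j/d\mathbb P_j)\le N(J_j+\delta)\}
\]
has $\mathbb W_j$-probability at least $3/4$ for large $N$. For such $N$, every event $E$ with $Q_N(E)\ge1/2$ satisfies
\begin{equation}\label{com}
\sup_{v\in V_j}\Pp_{\theta(v)}(E)\ge\mathbb P_j(E\cap G_j)\ge e^{-N(J_j+\delta)}\,\mathbb W_j(E\cap G_j)\ge\tfrac14e^{-N(J_j+\delta)}.
\end{equation}
The events $E_1=\{\tilde d\ge1+\lfloor zN\rfloor\}$ and $E_2=\{\tilde d\le L-\lfloor(1-z)N\rfloor\}$ cover the sample space, so $Q_N(E_j)\ge1/2$ for some $j$. For $v\in V_1$, the event $E_1$ is an overshoot by $\lfloor zN\rfloor$. For $v\in V_2$, the event $E_2$ is an undershoot by $\lfloor(1-z)N\rfloor$. For large $N$, \eqref{zdelta} and \eqref{com} contradict the assumed exponents in either case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_up}]
Take $\psi(x)=(x^2-A_1)/(A_2-A_1)$. Then
\[
T_k=\frac{S_k-A_1k}{A_2-A_1},\qquad T_k-k=\frac{S_k-A_2k}{A_2-A_1},
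\]
so $\bar d_\psi=\bar d_A$. By \eqref{A12},
\begin{align*}
\log E_ue^{\alpha_A\psi}&=\Lambda_{u^2}(h_1)-\Lambda_{\tau_1}(h_1)=\tfrac{h_1}{1-2h_1}(u^2-\tau_1),\\
\log E_ue^{\beta_A(1-\psi)}&=\Lambda_{u^2}(-h_2)-\Lambda_{\tau_2}(-h_2)=\tfrac{h_2}{1+2h_2}(\tau_2-u^2).
\end{align*}
Lemma \ref{lem_up} gives \eqref{new}.

For the Bayesian version put $\lambda=(A_2-A_1)/2$. By \eqref{chordB}, $\exp\{\lambda\bar d_A^{\,B}\}=\sum_ke^{\lambda T_k}/\sum_ke^{\lambda(T_k-k)}$. Splitting the numerator of this ratio, and of its reciprocal, at any $d\in\N$ gives
\begin{equation}\label{soft}
e^{\lambda(\bar d_A^{\,B}-d)}\le1+\sum_{k>d}e^{\lambda(T_k-T_d)},\qquad
e^{\lambda(d-\bar d_A^{\,B})}\le1+\sum_{k<d}e^{\lambda(d-k-T_d+T_k)}.
\end{equation}
Let $s\in(0,1)$ and $d=d_{\tau_1}$. By strict convexity, $\eta=s\Lambda_{\tau_1}(h_1)-\Lambda_{\tau_1}(sh_1)>0$. By \eqref{basic}, $\E_\theta e^{s\alpha_A(T_k-T_d)}\le e^{-\eta(k-d)}$ for $k>d$. Raise the first inequality in \eqref{soft} to the power $s\alpha_A/\lambda$. Use Minkowski's inequality if this power is at least one, and subadditivity otherwise. We get $\sup_\theta\E_\theta\exp\{s\alpha_A(\bar d_A^{\,B}-d_{\tau_1})\}<\infty$. Markov's inequality and $s\to1$ give the overshoot exponent. The undershoot exponent follows from the second inequality in \eqref{soft} in the same way, with $d=d_{\tau_2}$ and $\eta=s\Lambda_{\tau_2}(-h_2)-\Lambda_{\tau_2}(-sh_2)$.
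\end{proof}

\begin{proof}[Proof of Theorem \ref{th_low}]
Fix $x>1$. For $t>0$ let $h=I_t'(x)$ and $w=1/(1-2h)$, so that $x=\Lambda_t'(h)=w+tw^2$. Let $W^t$ be the law of $(u,Y)$, where $u\sim\mathrm N(0,t)$ and $Y|u\sim\mathrm N(wu,w)$. Then $Y\sim\mathrm N(0,x)$ for every $t$. The density of $\mathrm N(wu,w)$ with respect to $\mathrm N(u,1)$ is $\exp\{hy^2-\Lambda_{u^2}(h)\}$. Hence
\[
W^tc=t,\qquad J(W^t)=hx-\Lambda_t(h)=I_t(x).
\]
For $t<\tau_1$ and $t'>\tau_2$ the pair $(W^t,W^{t'})$ is matched, and Lemma \ref{lem_low} gives $I_t(x)/\alpha+I_{t'}(x)/\beta\ge1$. Take $t=x-1$ if $x<1+\tau_1$, and let $t\uparrow\tau_1$ otherwise. Take $t'=x-1$ if $x>1+\tau_2$, and let $t'\downarrow\tau_2$ otherwise. This yields \eqref{region}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_region}]
In view of Theorems \ref{th_up} and \ref{th_low}, it suffices to deduce the last condition from \eqref{region}. The function $I_{\tau_1}/\alpha+I_{\tau_2}/\beta$ has negative derivative at $1+\tau_1$ and positive derivative at $1+\tau_2$. So it has a critical point $A$ between them, at which $h_1/h_2=\alpha/\beta$. By \eqref{abA} and \eqref{region},
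\[
\alpha_A/\alpha=\beta_A/\beta=I_{\tau_1}(A)/\alpha+I_{\tau_2}(A)/\beta\ge1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_cc}]
(i) If $1+\tau>a_\phi$, then $\alpha_\phi(\tau)=0$. So let $1+\tau<a_\phi$, $0<s<\alpha_\phi(\tau)$, and $d=d_\tau$. Since $I_\tau$ is positive and continuous on $[a_\phi,b_\phi+1]$, there are $\eta>0$ and a grid $a_\phi=a_1<\cdots<a_{q+1}$ with $a_{q+1}>b_\phi$ such that
\begin{equation}\label{grid}
s\phi(a_{j+1})\le\frac{s}{\alpha_\phi(\tau)}I_\tau(a_{j+1})\le I_\tau(a_j)-\eta,\qquad j=1,\ldots,q.
\end{equation}
Put $m_j=(\hat d_{a_j}-d)_+$ for $j\le q$, $m_{q+1}=0$, and $L_j=m_j-m_{j+1}\ge0$. For $a\in[a_j,a_{j+1})$ we have $\hat d_a-d\le m_j=\sum_{i\ge j}L_i$. Integrating over $a$ gives
\begin{equation}\label{path}
\hat d_\phi-d\le\sum\nolimits_{j\le q}L_j\phi(a_{j+1}).
\end{equation}

Fix a value $l=(l_1,\ldots,l_q)$ of $(L_1,\ldots,L_q)$. It determines the $m_j$ and the disjoint blocks $C_j=\{d+m_{j+1}+1,\ldots,d+m_j\}$. If $l_j>0$, then $d+m_j$ maximizes $S_k-a_jk$, so $\sum_{i\in C_j}X_i^2\ge a_jl_j$. Apply the exponential Markov inequality with weight $\nu_j=I_\tau'(a_j)\in(0,\frac12)$ on $C_j$. We obtain
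\[
\log\Pp_\theta(L_j=l_j,\ j\le q)\le-\sum_jl_jI_\tau(a_j)+\sum_j\frac{\nu_j}{1-2\nu_j}\sum_{i\in C_j}(\theta_i^2-\tau).
\]
The block $C_q$ is the nearest to $d$, and $\nu_j$ increases with $j$. So the coefficients of $\theta_i^2-\tau$ are positive and non-increasing in $i$. Summation by parts and \eqref{basic} show that the last term is non-positive. Combining this with \eqref{grid} and \eqref{path},
\[
\E_\theta e^{s(\hat d_\phi-d)}\le\sum\nolimits_l e^{-\eta(l_1+\cdots+l_q)}=(1-e^{-\eta})^{-q}
\]
for all $\theta$. Hence $\alpha(\hat d_\phi,\tau)\ge s$.

For the undershoot, $\beta_\phi(\tau)=0$ if $1+\tau<b_\phi$. Let $1+\tau>b_\phi$ and $0<s<\beta_\phi(\tau)$. Choose $\eta>0$ and a decreasing grid $b_\phi=a_1>\cdots>a_{q+1}$ with $1<a_{q+1}<a_\phi$ and $s(1-\phi(a_{j+1}))\le I_\tau(a_j)-\eta$. With $m_j=(d-\hat d_{a_j})_+$ we have $d-\hat d_\phi\le\sum_jL_j(1-\phi(a_{j+1}))$. The blocks are now $C_j=\{d-m_j+1,\ldots,d-m_{j+1}\}$, and $\sum_{i\in C_j}X_i^2\le a_jl_j$. The coefficients $\nu_j/(1-2\nu_j)$ are negative, and their absolute values decrease with the distance from $d$. The second half of \eqref{basic} gives the same probability bound, and so $\beta(\hat d_\phi,\tau)\ge s$.

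(ii) Write $\alpha(\tau)$ and $\beta(\tau)$ for the exponents of $\tilde d$, and pick $\tau_1,\tau_2$ with $\alpha(\tau_1)>0$ and $\beta(\tau_2)>0$. Theorem \ref{th_low}, used at $x=1+\tau_2$ and at $x=1+\tau_1$, gives
\[
\alpha(\tau)\le I_\tau^+(1+\tau_2),\qquad\beta(\tau)\le I_\tau^-(1+\tau_1)\qquad\text{for all }\tau>0.
\]
In particular all exponents are finite. For $x>1$ define
\[
\phi(x)=\min\Big\{1,\ \inf_{\tau:\,\alpha(\tau)>0}\frac{I_\tau^+(x)}{\alpha(\tau)}\Big\}.
\]
This function is non-decreasing and upper semicontinuous, hence right-continuous. Also $\phi(1+\tau_1)=0$ and $\phi(1+\tau_2)=1$, so $\phi\in\Phi$. By construction $\alpha(\tau)\phi(x)\le I_\tau^+(x)$, which means $\alpha(\tau)\le\alpha_\phi(\tau)$. If $\beta(\tau')>0$, Theorem \ref{th_low} applied to every pair $(\tau,\tau')$ with $\alpha(\tau)>0$ gives $\phi(x)\ge1-I^-_{\tau'}(x)/\beta(\tau')$. This means $\beta(\tau')\le\beta_\phi(\tau')$.
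\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_pen}]
Let $\tau<A-1<\tau'$. Theorem \ref{th_low} gives $\alpha(\tilde d,\tau)\le I_\tau(1+\tau')$ and $\beta(\tilde d,\tau')\le I_{\tau'}(1+\tau)$. Let $\tau'\downarrow A-1$ in the first inequality and $\tau\uparrow A-1$ in the second. For the equality, apply Theorem \ref{th_cc}(i) to the point mass at $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_two}]
If $\theta\in\mathcal T$, then $r_{t_0}(d_\tau+k,\theta)\ge r_{t_0}(d_\tau,\theta)$ for $k\ge N_0$. So $r_{t_0}(\cdot,\theta)$ has a minimizer not larger than $d_\tau+N_0-1$. Likewise, if $\theta\in\mathcal H$, then $r_{H_0}(\cdot,\theta)$ has a minimizer not smaller than $d_\tau-N_0+1$. The upper bound follows from \eqref{new} with $\alpha_A=\beta_A=\gamma$; it is trivial for $n<N_0$.

In both cases \eqref{basic} shows that $\Theta_*\subset\Theta_0$, and $d_\tau=d_{\tau_1}=d_{\tau_2}$ on $\Theta_*$. Suppose the two-sided exponent of $\tilde d$ is at least $s\in(0,\infty)$. By the last part of Lemma \ref{lem_low}, the proof of Theorem \ref{th_low} gives \eqref{region} with $\alpha=\beta=s$. Taking $x=A$ yields $s\le\gamma$.
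\end{proof}

\begin{proof}[Proof of Theorem \ref{th_gen}]
Lemma \ref{lem_low} gives (a)$\Rightarrow$(b), Lemma \ref{lem_up} gives (c)$\Rightarrow$(d), and (d)$\Rightarrow$(a) is immediate. It remains to prove (b)$\Rightarrow$(c).

Let $s=\alpha/(\alpha+\beta)$ and $\kappa=1/\alpha+1/\beta$. Let $f_u>0$ be the density of $P_u$ with respect to $P_{u_0}$; integrals without a stated measure are with respect to $P_{u_0}$. Since $(1-s)\alpha=s\beta$, H\"older's inequality gives, for all $\psi,u,v$,
\begin{equation}\label{holder}
\tfrac1\alpha\log E_ue^{\alpha\psi}+\tfrac1\beta\log E_ve^{-\beta\psi}\ge\kappa\log\int f_u^{1-s}f_v^s>-\infty.
\end{equation}
Fix $u_1$ with $c(u_1)>\tau_2$, and a finite set $F\subset U$ containing $u_0$ and $u_1$. Let $\mathcal C$ be the compact convex set of pairs $\pi=(\pi_1,\pi_2)$ of probability vectors on $F$ with $\pi_1c\le\tau_1$ and $\pi_2c\ge\tau_2$. Put
\[
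G(\psi,\pi)=\frac1\alpha\sum_u\pi_1(u)\log E_ue^{\alpha\psi}+\frac1\beta\sum_u\pi_2(u)\log E_ue^{-\beta\psi},
\]
and let $g(\pi)$ be the infimum of $G(\psi,\pi)$ over bounded measurable $\psi$.

\emph{Step 1: $g\le-1$ on $\mathcal C$.} The function $g$ is concave, and finite by \eqref{holder}. Call $\pi$ interior if both vectors have full support and both constraints are strict. Interior pairs exist, and the segment from any $\pi\in\mathcal C$ to an interior pair is interior except possibly at $\pi$. By concavity it suffices to treat interior $\pi$.

For $y,z\in\R^F$ with $\sum_u\pi_1(u)y_u=\sum_u\pi_2(u)z_u=0$, define
\[
m_1=\sum_u\pi_1(u)e^{y_u}f_u,\qquad m_2=\sum_u\pi_2(u)e^{z_u}f_u,\qquad H(y,z)=\int m_1^{1-s}m_2^s.
\]
The function $H$ is differentiable. It is at least a positive constant times $\exp\{(1-s)\max_uy_u+s\max_uz_u\}$, so it attains its minimum on this subspace. At the minimizer put $\psi=(\alpha+\beta)^{-1}\log(m_2/m_1)$. The partial derivatives of $H$ are $(1-s)\pi_1(u)e^{y_u}E_ue^{\alpha\psi}$ and $s\pi_2(u)e^{z_u}E_ue^{-\beta\psi}$. They sum over $u$ to $(1-s)H$ and $sH$, so the Lagrange conditions read
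\[
E_ue^{\alpha\psi}=He^{-y_u},\qquad E_ue^{-\beta\psi}=He^{-z_u},\qquad u\in F.
\]
Hence $G(\psi,\pi)=\kappa\log H$. Define
\[
W_1(u,dx)=H^{-1}\pi_1(u)e^{y_u+\alpha\psi(x)}P_u(dx),\qquad
W_2(u,dx)=H^{-1}\pi_2(u)e^{z_u-\beta\psi(x)}P_u(dx).
\]
These measures have $U$-marginals $\pi_1$ and $\pi_2$, and the common $\mathcal X$-marginal $Q$ with density $m_1^{1-s}m_2^s/H$. So they are matched. Both $e^{\beta\psi}$ and $e^{-\alpha\psi}$ are $Q$-integrable, hence so is $\psi$, and
\[
J(W_1)=\alpha\int\psi\,dQ-\log H,\qquad J(W_2)=-\beta\int\psi\,dQ-\log H.
\]
Now (b) gives $\kappa\log H\le-1$. Truncating $\psi$ and using dominated convergence, we get $g(\pi)\le-1$.

\emph{Step 2: finitely many constraints.} The function $G$ is convex in $\psi$, and affine and continuous in $\pi$ on the compact convex set $\mathcal C$. Under these conditions Fan's minimax theorem \cite{Fan} gives $\inf_\psi\max_\pi G=\max_\pi\inf_\psi G\le-1$. So for $\delta\in(0,1)$ there is a bounded $\psi$ with $\max_\pi G(\psi,\pi)\le-1+\delta$. This maximum is the sum of a maximum over $\pi_1$ and a maximum over $\pi_2$. Adding a constant to $\psi$ does not change $G$, so we may assume that the first maximum is zero. Linear programming duality, applied to each maximum, gives $\lambda_1,\lambda_2\ge0$ such that for all $u\in F$
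\begin{equation}\label{finite}
\log E_ue^{\alpha\psi}\le\lambda_1(c(u)-\tau_1),\qquad
\log E_ue^{\beta(1-\delta-\psi)}\le\lambda_2(\tau_2-c(u)).
\end{equation}

\emph{Step 3: compactness.} Let $\mu$ be the measure with density $\min\{1,f_{u_1}\}$. It is equivalent to every $P_u$. Let $\mathcal K(F,\delta)$ be the set of $(\psi,\lambda_1,\lambda_2)\in L_2(\mu)\times[0,\infty)^2$ satisfying \eqref{finite} on $F$. This set is non-empty and convex, and it is closed by Fatou's lemma. It is also bounded. Indeed, \eqref{finite} at $u_0$ and $u_1$ gives $\int(e^{\alpha\psi}+e^{-\beta\psi})\,d\mu\le2$ and, together with \eqref{holder},
\[
\lambda_1\tau_1/\alpha+\lambda_2(c(u_1)-\tau_2)/\beta\le-\kappa\log\int f_{u_1}^s.
\]
So $\mathcal K(F,\delta)$ is weakly compact. These sets shrink as $F$ grows and $\delta$ decreases, and therefore have a common point. That point satisfies \eqref{score}.
\end{proof}

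\begin{proof}[Proof of Theorem \ref{th_p}]
Put $\tau_1=\tau$ and $\tau_2=\tau+\Delta$.

(i) For large $v$ let $\eta=2\tau_2/c(v)$, $\pi=(1-\eta)\delta_0+\eta\delta_v$, and $Q=(1-\eta)P_0+\eta P_v$. The pair $W_1=\delta_0\times Q$, $W_2=\pi\otimes P$ is matched. We have $J(W_2)=0$ and, by convexity, $J(W_1)\le\eta K(P_v,P_0)=\tau_2v^{2-p}\to0$. By Lemma \ref{lem_low}, no pair is attainable.

(ii) We have $I_t(x)\sim(x-1-t)^2/(4+8t)$ as $x\to1+t$, locally uniformly in $t$. The claim follows from \eqref{gamma}.

(iii) Here $c(u)=|u|^p$ and $\varphi$ is the standard normal density. Constants $C$ do not depend on $\Delta$ or $u$.

\emph{Duality.} By homogeneity, $|c(u+v)+c(u-v)-2c(u)|\le C|v|^p$. So every even Schwartz function $k$ with $\int k=1$ satisfies
\begin{equation}\label{smooth}
\|c*k-c\|_\infty\le C\int|v|^p|k(v)|\,dv.
\end{equation}
Taking $\hat k$ supported in $[-1,1]$ shows that $B_p<\infty$. Let $\mathcal M$ be the space of real Schwartz functions whose Fourier transform vanishes on a neighborhood of $[-1,1]$. Since $\int gm=0$ for $g\in\mathcal B$ and $m\in\mathcal M$, the functional $m\mapsto\int cm$ on $\mathcal M\subset L_1(\R)$ has norm $B'\le B_p$. By the Hahn--Banach theorem it is represented by some $r\in L_\infty$ with $\|r\|_\infty=B'$. Then $c-r$ annihilates $\mathcal M$, so it agrees almost everywhere with some $g\in\mathcal B$. Consequently
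\begin{equation}\label{dual}
B_p=\|c-g\|_\infty=\sup\Big\{\int cm:\ m\in\mathcal M,\ \|m\|_1\le1\Big\},
\end{equation}
and $B_p>0$ because $c$ is not smooth at zero. From now on fix $\delta\in(0,1)$.

\emph{Lower bound on $\gamma_p$.} Define $T$ by $B_pT^{-p}=(1-\delta)\Delta/2$, and let $g_T(u)=T^{-p}g(Tu)$. Then $\|g_T-c\|_\infty=(1-\delta)\Delta/2$, and $\hat g_T$ is supported in $[-T,T]$. Let $\zeta_T$ be even and smooth, equal to one on $[-T-1,T+1]$ and to zero outside $[-T-2,T+2]$, with its derivatives up to order four bounded uniformly in $T$. Define $k_T$ by $\hat k_T(\omega)=\zeta_T(\omega)e^{\omega^2/2}$. Four integrations by parts give $|k_T(v)|\le(1+v^4)^{-1}e^{T^2/2+O(T)}$. Put $\psi_0=g_T*k_T$. Then $E_u\psi_0=(\psi_0*\varphi)(u)=g_T(u)$. Since $\psi_0-c=(g_T-c)*k_T+(c*k_T-c)$, inequality \eqref{smooth} gives
\[
R:=1+\|\psi_0-c\|_\infty\le e^{T^2/2+O(T)}.
\]

Let $w_u=c'(u)$ if $p>1$, and $w_u=0$ if $p\le1$. Then $w_u^2\le4(1+c(u))$ and $|c(u+\xi)-c(u)-w_u\xi|\le2|\xi|^p$. For $\xi\sim\mathrm N(0,1)$ we can therefore write
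\[
\psi_0(u+\xi)=g_T(u)+w_u\xi+Y,\qquad \E Y=0,\quad|Y|\le CR(1+\xi^2).
\]
The Cauchy--Schwarz inequality and the bound $e^y\le1+y+y^2e^{|y|}$ give a constant $C_0$ such that
\begin{equation}\label{mgf}
\log E_ue^{h\psi_0}\le hg_T(u)+C_0h^2(R^2+c(u))\qquad\text{for all }u\text{ and }|h|\le1/(C_0R).
\end{equation}
For $\Delta\le1$ take
\[
h=\frac{\delta\Delta}{4C_0(R^2+\tau_2)},\qquad a_1=\tau+\frac\Delta2-\frac{\delta\Delta}4,\qquad a_2=\tau+\frac\Delta2+\frac{\delta\Delta}4.
\]
Applying \eqref{mgf} with $h$ and $-h$, we get
\[
\log E_ue^{h(\psi_0-a_1)}\le(h+C_0h^2)(c(u)-\tau_1),\qquad
\log E_ue^{h(a_2-\psi_0)}\le(h-C_0h^2)(\tau_2-c(u)).
\]
This is \eqref{score} with $\psi=(\psi_0-a_1)/(a_2-a_1)$ and $\alpha=\beta=h\delta\Delta/2$. So $\gamma_p>0$ for $\Delta\le1$, and for all $\Delta$ by monotonicity. As $\Delta\to0$,
\begin{equation}\label{pl}
\log(1/\gamma_p)\le(1+o(1))T^2=(1+o(1))\Big(\frac{2B_p}{(1-\delta)\Delta}\Big)^{2/p}.
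\end{equation}

\emph{Upper bound on $\gamma_p$.} By \eqref{dual} there is $m\in\mathcal M$ with $\|m\|_1=2$ and $\int cm=2B$, where $B\ge(1-\delta)B_p$. Now define $T$ by $2(1-\delta)BT^{-p}=(1+2\delta)\Delta$, and let $m_T(u)=Tm(Tu)$. Since $\int m=0$, the positive and negative parts $m_T^\pm$ are probability densities. Their $p$-th absolute moments are $O(\Delta)$ and differ by $2BT^{-p}$. Let $\rho_\sigma$ be the density proportional to $(1+u^2/\sigma^2)^{-3}$, and put
\[
\pi_1=(1-\delta)m_T^-+\delta\rho_\sigma,\qquad\pi_2=(1-\delta)m_T^++\delta\rho_\sigma.
\]
For small $\Delta$ choose $\sigma$ such that $\pi_1c=\tau_1-\delta\Delta$. Then $\pi_2c=\tau_2+\delta\Delta$, and $\sigma$ has a positive finite limit as $\Delta\to0$. Hence $\int c^2\,d\pi_2\le C$, and the densities $q_j=\pi_j*\varphi$ satisfy $q_j(x)\ge C^{-1}(1+x^6)^{-1}$.

The Fourier transform of $q_2-q_1$ is $(1-\delta)\hat m(\omega/T)e^{-\omega^2/2}$, which vanishes on $[-T,T]$. By Plancherel's identity, for $T\ge1$,
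\[
\chi^2:=\int\frac{(q_1-q_2)^2}{q_2}\le C\int(1+x^6)(q_1-q_2)^2\,dx\le C\int_{|\omega|\ge T}\omega^6e^{-\omega^2}d\omega=e^{-(1+o(1))T^2}.
\]
Let $W_1=\pi_1\otimes P$, and let $W_2$ have density $q_1(x)/q_2(x)$ with respect to $\pi_2\otimes P$. Both have $\mathcal X$-marginal $q_1$. By the Cauchy--Schwarz inequality, $|W_2c-\pi_2c|\le C\chi=o(\Delta)$, so the pair is matched for small $\Delta$. We have $J(W_1)=0$ and, by the chain rule for divergences,
\[
J(W_2)\le K(W_2,\pi_2\otimes P)=K(q_1,q_2)\le\chi^2.
\]
Lemma \ref{lem_low} gives $\gamma_p\le\chi^2$, and therefore
\begin{equation}\label{pu}
\log(1/\gamma_p)\ge(1+o(1))\Big(\frac{2(1-\delta)^2B_p}{(1+2\delta)\Delta}\Big)^{2/p}.
\end{equation}
Since $\delta$ was arbitrary, \eqref{pl} and \eqref{pu} prove (iii).
\end{proof}

\begin{thebibliography}{99}
\footnotesize

\bibitem{Bel}
\textsc{Belitser, E.} (2024). Bayesian one- and two-sided inference on the local effective dimension. arXiv preprint, January 2024.

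\bibitem{BM}
\textsc{Birg\'e, L.} and \textsc{Massart, P.} (2001). Gaussian model selection. \textit{J.\ Eur.\ Math.\ Soc.} 3, 203--268.

\bibitem{CL}
\textsc{Cai, T.T.} and \textsc{Low, M.G.} (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \textit{Ann.\ Statist.} 39, 1012--1041.

\bibitem{Cha}
\textsc{Chambaz, A.} (2006). Testing the order of a model. \textit{Ann.\ Statist.} 34, 1166--1203.

\bibitem{CK}
\textsc{Csisz\'ar, I.} and \textsc{K\"orner, J.} (2011). \textit{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press.

\bibitem{Fan}
\textsc{Fan, K.} (1953). Minimax theorems. \textit{Proc.\ Nat.\ Acad.\ Sci.\ USA} 39, 42--47.

\bibitem{FLN}
\textsc{Finesso, L.}, \textsc{Liu, C.-C.} and \textsc{Narayan, P.} (1996). The optimal error exponent for Markov order estimation. \textit{IEEE Trans.\ Inform.\ Theory} 42, 1488--1497.

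\bibitem{GJN}
\textsc{Goldenshluger, A.}, \textsc{Juditsky, A.} and \textsc{Nemirovski, A.} (2015). Hypothesis testing by convex optimization. \textit{Electron.\ J.\ Stat.} 9, 1645--1712.

\bibitem{LNS}
\textsc{Lepski, O.}, \textsc{Nemirovski, A.} and \textsc{Spokoiny, V.} (1999). On estimation of the $L_r$ norm of a regression function. \textit{Probab.\ Theory Related Fields} 113, 221--253.

\bibitem{Lub}
\textsc{Lubinsky, D.S.} (2007). On the Bernstein constants of polynomial approximation. \textit{Constr.\ Approx.} 25, 303--366.

\bibitem{PS}
\textsc{Puhalskii, A.} and \textsc{Spokoiny, V.} (1998). On large-deviation efficiency in statistical inference. \textit{Bernoulli} 4, 203--272.

\bibitem{RD}
\textsc{Rohde, A.} and \textsc{D\"umbgen, L.} (2008). Adaptive confidence sets for the optimal approximating model. arXiv:0802.3276.

\end{thebibliography}
\end{document}
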